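\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\fA}{\mathfrak A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\bf The isoholonomic problem on symmetric spaces of noncompact type and time optimal generation of gates by squeezing}
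\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sub-Riemannian $K$-$P$ problem on a real semisimple Lie group $G$ without compact factors, for final conditions in $K$. This is the problem of the shortest loop in the symmetric space $G/K$ with a given holonomy. For simply connected $G$, to which the general case reduces, we prove that a control reaching a regular element of $K$ is globally optimal if and only if it belongs to a family of extremals for which an explicit integer vanishes. On an alcove of $K$, the squared minimum time to $e^a$ is $|a|^2$ plus a convex piecewise affine function. This gives a sharp extension of the hyperbolic isoperimetric inequality to the holonomy of every symmetric space of noncompact type. We then consider $p$ signal and $q$ idler modes driven by two-mode squeezing bounded in Euclidean norm. For all $p$ and $q$ we find the minimum time for every gate in $U(p)$, the unitary on the idlers being free. The formula is elementary for $q\le2$ and for $q\ge p$, and otherwise contains the distance from the origin to a Horn polytope. We also give closed formulas for the real version of this problem and for $Sp(2n,\mathbb R)/U(n)$.
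\end{abstract}

\section{Introduction}

Consider $p$ signal modes and $q$ idler modes of a bosonic system, coupled by controlled two-mode squeezing. In the interaction picture, the annihilation operators of the signals and the creation operators of the idlers are transformed by a matrix $U\in SU(p,q)$ with
\begin{equation}\label{squeeze}
\dot U=\begin{pmatrix}0&Z(t)\\ Z(t)^\dagger&0\end{pmatrix}U,\qquad U(0)=\one,\qquad \Tr(ZZ^\dagger)\le1 .
\end{equation}
The entries of the $p\times q$ matrix $Z$ are the pump amplitudes. If $U$ is block diagonal at the final time, no squeezing is left and the signal modes have undergone a linear optical gate $X_f\in U(p)$. We would like to obtain a given $X_f$ in minimum time.

This is an instance of the {\it $K$-$P$ problem} \cite{Jur}, \cite{BCG}. One is given a semisimple Lie algebra with a Cartan decomposition $\cL=\cK\oplus\cP$,
\[
[\cK,\cK]\subseteq\cK,\qquad[\cK,\cP]\subseteq\cP,\qquad[\cP,\cP]\subseteq\cK,
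\]
corresponding Lie groups $K\subset G$, and the system
\begin{equation}\label{system}
\dot U=v(t)U,\qquad U(0)=\one,\qquad v(t)\in\cP .
\end{equation}
The minimum time $d(g)$ needed to reach $g\in G$ with $|v|\le1$ is a sub-Riemannian distance. Its square is the minimum of the energy $J(v):=\int_0^1|v|^2dt$ over the controls, with no bound, that reach $g$ at time $1$. The normal extremals are \cite{Jur}, \cite{ABB}
\begin{equation}\label{extremal}
v(t)=\Ad(e^{At})P,\qquad U(t)=e^{At}e^{\Lambda t},\qquad\Lambda:=-A+P,\quad A\in\cK,\ P\in\cP .
\end{equation}
In general infinitely many of them reach a given point, and the difficulty is to decide which are optimal. If the final condition is in $K$, the trajectory projects to a loop in the symmetric space, and the final condition is the holonomy of the loop. We then have the {\it isoholonomic problem} of Montgomery \cite{Mont}.

Our starting point is the paper \cite{ADS} of Albertini, D'Alessandro and Sheller. They observe that, for a final condition in $K$, the element $e^\Lambda$ commutes with $A$ and $P$ separately. This makes the choice among extremals an integer optimization problem, which they solve by a case analysis for a class of gates in $SU(3)$. They also point to other Cartan decompositions as a further problem. For compact Grassmannians with $q\ge p$, Tanimura, Nakahara and Hayashi \cite{TNH} produce any gate with one independent circle for each eigenvalue, and S\"onnerborn \cite{Son} proves that this is optimal. For noncompact groups, the complete solutions known to us concern the three dimensional groups locally isomorphic to $SL(2,\mathbb R)$ \cite{BR}, \cite{GV}, \cite{DC}, where the isoholonomic problem is the isoperimetric problem of the hyperbolic plane. General results on the cut locus of $K$-$P$ problems are in \cite{DS}, and asymptotics of the distance near the identity are studied in \cite{BHY}.

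The objective of this paper is to solve the isoholonomic problem on all symmetric spaces of noncompact type. We replace the comparison between extremals with a test on a single extremal, the vanishing of an integer computed from roots and weights (Theorem \ref{main}). A consequence is the inequality
\[
d(e^a)^2\ge|a|^2+N(a),
\]
valid for simply connected $G$ and $a$ in an alcove of $K$ adjacent to the origin, where $N$ is the minimum energy in the nilpotent approximation (Theorem \ref{iso}). For a loop of length $\ell$ enclosing the area $S$ in the plane of curvature $-1$ it reads $\ell^2\ge S^2+4\pi S$. With it we solve the problem for (\ref{squeeze}) for all $p$, $q$ and $X_f$ (Theorem \ref{gate}). The solution differs in kind from that of \cite{TNH}, \cite{Son}. Even when $q\ge p$, independent circles are in general not optimal, since phases of opposite signs are produced faster through a common idler.

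The method comes from the theory of moment maps. The use of even Morse indices to prove connectedness, and then convexity, is due to Atiyah \cite{At}. Convexity and connectedness for torus actions on loops in a compact group are proved in \cite{AP} and \cite{HHJM}. Our rotating frame plays the role of the cross-sections of \cite{MW}, and our index count is an indefinite version of that of Bott \cite{Bott}.

In section \ref{sec2} we group the extremals ending in $K$ into families, and in section \ref{sec3} we compute their second variation. In section \ref{sec4} we prove the two general theorems. Section \ref{sec5} treats system (\ref{squeeze}). In section \ref{sec6} we give examples and discuss the results. Some standard facts on the space of controls are proved in the Appendix.

\section{Extremals with final condition in $K$}\label{sec2}

Let $\cL$ be a real semisimple Lie algebra without compact ideals and $B$ a positive multiple of its Killing form. Let $\cL=\cK\oplus\cP$ be a Cartan decomposition with $B$ negative on $\cK$ and positive on $\cP$. Then $[\cP,\cP]=\cK$. We use the Euclidean norm $|A+P|^2:=B(P,P)-B(A,A)$, for $A\in\cK$, $P\in\cP$. For the structure theory we refer to \cite{Hel}.

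In sections \ref{sec2}--\ref{sec4}, $G$ is the {\it simply connected} group with Lie algebra $\cL$, and $K$ is the connected subgroup with Lie algebra $\cK$. Any other connected group with Lie algebra $\cL$ is the quotient of $G$ by a central subgroup, which is contained in $K$. The minimum time in the quotient is the least of the minimum times to the preimages.

Fix a maximal Abelian subalgebra $\cT\subseteq\cK$. The roots of $\cK$ are denoted by $\gamma$, and the weights of $\cT$ on $\cP_{\mathbb C}$, repeated according to multiplicity, by $\omega$. They are real linear forms, so that $\ad a$ acts on a root vector as $i\gamma(a)$. Both come in opposite pairs. An {\it alcove} $\fA$ is a connected component of the complement in $\cT$ of the hyperplanes $\gamma\in2\pi\mathbb Z$. For $a\in\fA$ the element $e^a$ is {\it regular}: the fixed space of $\Ad(e^a)$ in $\cK$ is $\cT$. Every element of $K$ is conjugate in $K$ to some $e^a$ with $a\in\overline\fA$, and conjugation by $K$ preserves $d$. We therefore fix $\fA$ and consider only these final conditions.

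Let $\cH:=L^2([0,1],\cP)$. For $u\in L^2([0,1],\cL)$, let $\End(u)$ be the value at time $1$ of the solution of $\dot U=uU$, $U(0)=\one$. Its differential is
\begin{equation}\label{dEnd}
D_u\End(z)=U(1)\int_0^1\Ad(U(t)^{-1})z(t)\,dt .
\end{equation}
We set $\Omega_a:=\{v\in\cH:\End(v)=e^a\}$.

\begin{lemma}\label{standard}
\begin{enumerate}
\item[(i)] Optimal controls exist, $d$ is continuous, and $d(e^Y)=O(|Y|^{1/2})$ as $Y\to0$.
\item[(ii)] If $v\in\Omega_a$ and $a_n\to a$, there are $v_n\in\Omega_{a_n}$ with $v_n\to v$ in $\cH$.
\item[(iii)] $\Omega_a$ is path connected.
\item[(iv)] If $e^a$ is a regular value of $\End|_\cH$, then $\Omega_a$ is a complete Hilbert manifold on which $J$ satisfies the Palais--Smale condition.
\end{enumerate}
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

Call $a\in\fA$ {\it generic} if there are no $v\in\Omega_a$ and $0\neq\eta\in\cK$ such that $[\eta,v(t)]=0$ almost everywhere.

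\begin{lemma}\label{generic}
If $a$ is generic, $e^a$ is a regular value of $\End|_\cH$. The nongeneric points lie in a countable union of affine hyperplanes.
\end{lemma}
\begin{proof}
If (\ref{dEnd}), restricted to $\cH$, is not onto at $v$, there is $\eta\ne0$ with $\Ad(U(t))\eta\in\cK$ for all $t$. The derivative $[v,\Ad(U)\eta]$ is then in $\cK\cap\cP=0$. Hence $\eta\in\cK$ and $[\eta,v]=0$.

Now let $[\eta,v]=0$ with $v\in\Omega_a$ and $0\ne\eta\in\cK$. Then $\Ad(e^a)\eta=\eta$, so $\eta\in\cT$. The elements of $\cT$ commuting with $v$ form an intersection of kernels of weights. We may thus take $\eta$ from a fixed finite set. On the connected centralizer of $\eta$ in $G$, the right invariant $1$-form $B(\eta,\cdot)$ is closed and has a countable group of periods. Its integral is $0$ along $U(t)$ and $B(\eta,a)$ along $e^{at}$. These two paths have the same endpoints, so $B(\eta,a)$ is a period.
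\end{proof}

For generic $a$, the critical points of $J$ on $\Omega_a$ are the normal extremals (\ref{extremal}) reaching $e^a$. The first part of the next lemma is the observation of \cite{ADS} recalled in the introduction.

\begin{lemma}\label{closed}
If (\ref{extremal}) reaches $e^a$ at time $1$, with $a\in\fA$, then $A\in\cT$ and $e^\Lambda=e^\xi$ for $\xi:=a-A$.

Let $\xi\in\cT$ be arbitrary, $c:=e^\xi$, and let $\cL^c$ be the fixed algebra of $\Ad c$. The solutions $\Lambda\in\cL$ of $e^\Lambda=c$ form a closed submanifold of $\cL^c$, with tangent space $[\Lambda,\cL^c]$ at $\Lambda$. All the elements of a connected component are conjugate under $G$ to one element $\lambda\in\cT$.
\end{lemma}
\begin{proof}
The element $e^\Lambda=e^{-A}e^a\in K$ fixes $\Lambda$, hence its components $A$ and $P$. So $e^a$ fixes $A$, and $A\in\cT$.

If $e^\Lambda=c$, then $\Lambda\in\cL^c$ and $e^{\ad\Lambda}=\Ad c$ is orthogonal. Thus $\ad\Lambda$ is diagonalizable with imaginary eigenvalues, and such an element is conjugate to one in $\cT$. We have $\cL^c=[\Lambda,\cL^c]\oplus\ker\ad\Lambda$. By the inverse function theorem, the elements of $\cL^c$ near $\Lambda$ are parametrized by $\Ad(e^Y)(\Lambda+Y')$, with $Y$ and $Y'$ small in the two summands. Since $e^Y$ commutes with $c$, the exponential of this element is $c$ if and only if $Y'=0$.
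\end{proof}

\begin{definition}
Let $\xi\in\cT$ and let $\cO$ be a connected component of $\{\Lambda:e^\Lambda=e^\xi\}$. Put
\[
C_a:=\{P\in\cP:\ \xi-a+P\in\cO\},\qquad\Delta_F:=\{a\in\fA:\ C_a\ne\emptyset\}.
\]
We call $F=(\xi,\cO)$ a {\it family} if $\Delta_F\neq\emptyset$. With $\lambda$ as in Lemma \ref{closed}, its {\it cost} and its {\it index} are
\begin{equation}\label{cost}
\varphi_F(a):=|a-\xi|^2-|\lambda|^2,
\end{equation}
\begin{equation}\label{index}
\ind F:=\sum_{\omega:\,\omega(\lambda)\ne0}\left(\left\lceil\frac{|\omega(\lambda)|}{2\pi}\right\rceil-1\right)-\sum_\gamma\left\lceil\frac{|\gamma(\lambda)|}{2\pi}\right\rceil+\iota(\xi).
\end{equation}
Here $\iota(\xi)$ is the number of pairs $(\gamma,j)$, $j\in\mathbb Z$, such that $(\gamma(\xi)-2\pi j)(\gamma(a)-2\pi j)<0$ for $a\in\fA$.
\end{definition}

For $P\in C_a$ and $A=a-\xi$, the extremal (\ref{extremal}) reaches $e^a$. We say that it {\it belongs to} $F$. Its energy is $|P|^2=\varphi_F(a)$, because $|P|^2-|A|^2=B(\Lambda,\Lambda)=-|\lambda|^2$. In particular, the projection of
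\[
C:=\{(a,P):\ a\in\fA,\ P\in C_a\}
\]
to $\fA$ is proper, and $\Delta_F$ is closed in $\fA$. Notice that $\ind F$ is even, and that $\varphi_F(a)-|a|^2$ is an affine function of $a$.

\section{The second variation}\label{sec3}

Fix a family $F=(\xi,\cO)$ and let $c=e^\xi$. We pass to a rotating frame by writing $v(t)=\Ad(e^{(a-\xi)t})w(t)$. This preserves the energy, and $v\in\Omega_a$ if and only if $(a,w)$ is in
\[
\cM:=\{(a,w)\in\fA\times\cH:\ \End(\xi-a+w)=c\}.
\]
We denote by $\cM_a\simeq\Omega_a$ the fiber over $a$, and we set $f(a,w):=J(w)-\varphi_F(a)$. Regarding $P$ as a constant control, we have $C\subset\cM$ and $f=0$ on $C$. Letting $a$ vary is what will allow us to treat nongeneric final conditions.

\begin{proposition}\label{hessian}
Near every point of $C$, the set $\cM$ is a Hilbert manifold, and $C$ is a nondegenerate critical submanifold of $f$ with Morse index $\ind F$. If $a$ is generic, the same holds for $C_a\subset\cM_a$.
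\end{proposition}
\begin{proof}
Fix $(a,P)\in C$, and let $A=a-\xi$, $\Lambda=-A+P$. In the variable $u=\xi-a+w$, the set $\cM$ is open in the intersection of $\cT+\cH$ with
\[
\widetilde\cM:=\{u\in L^2([0,1],\cL):\ \End(u)=c\},
\]
which is a manifold by (\ref{dEnd}). Up to a constant, $f$ is the restriction of $\int_0^1B(u,u)dt$. We first study this function on $\widetilde\cM$.

{\bf The Hessian on $\widetilde\cM$.} Vary the path $e^{\Lambda t}$ to $e^{\varepsilon Y(t)}e^{\Lambda t}$, with $Y(0)=Y(1)=0$. Then
\[
u=\Lambda+\varepsilon z+\tfrac{\varepsilon^2}2[Y,z]+O(\varepsilon^3),\qquad z:=\dot Y-[\Lambda,Y].
\]
The first variation vanishes, and the coefficient of $\varepsilon^2$ is
\[
Q(z)=\int_0^1\big(B(z,z)+B(\Lambda,[Y,z])\big)dt=\int_0^1B(\dot Y,z)\,dt .
\]
The tangent space is $V=\{z:\int_0^1\Ad(e^{-\Lambda t})z\,dt=0\}$. We complexify all spaces and extend $B$ and $Q$ to Hermitian forms.

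For $\nu\in\mathbb R$ let $\cL^\nu=\cK^\nu\oplus\cP^\nu$ be the $e^{i\nu}$-eigenspace of $\Ad c$. We identify it with the space of functions $e^{i\nu t}\cL^\nu$, the {\it modes of frequency} $\nu$. These finite dimensional spaces decompose $L^2$, orthogonally for both the norm and $\int B$. Let $\cL_\rho$ be the $i\rho$-eigenspace of $\ad\Lambda$. Then $\cL^\nu$ is the $B$-orthogonal sum of the $\cL_\rho$ with $\rho\equiv\nu$ modulo $2\pi$. The signature of $B$ on $\cL_\rho$ is $(n_\rho^+,n_\rho^-)$, where $n_\rho^+$ and $n^-_\rho$ are the dimensions of the $i\rho$-eigenspaces of $\ad\lambda$ in $\cP_{\mathbb C}$ and $\cK_{\mathbb C}$.

Each of the conditions defining $V$ involves a single frequency, and $V$ is the closed sum of the spaces
\[
V^\nu:=\bigoplus_{\rho\equiv\nu,\ \rho\ne\nu}\cL_\rho=D_\nu\cL^\nu,\qquad D_\nu:=i\nu-\ad\Lambda .
\]
If $z=e^{i\nu t}z_0$ with $z_0\in\cL_\rho\subseteq V^\nu$, then $Y=(e^{i\nu t}-e^{i\rho t})z_0/(i(\nu-\rho))$. The function $e^{i\rho t}z_0$ is $\int B$-orthogonal to $V$. Therefore different frequencies are $Q$-orthogonal, and
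\begin{equation}\label{Qnu}
Q(D_\nu y,z)=B(i\nu y,z),\qquad y\in\cL^\nu,\ z\in V^\nu .
\end{equation}
In other words, $Q=\frac\nu{\nu-\rho}B$ on the summand $\cL_\rho$ of $V^\nu$. Thus $Q$ vanishes on $V^0$. For $\nu\ne0$ it is nondegenerate on $V^\nu$, and since $\sum_{\rho\equiv\nu}n^-_\rho=\dim\cK^\nu$, its negative index there is
\begin{equation}\label{count1}
\dim\cK^\nu+\sum_{\rho\equiv\nu,\ \rho/\nu>1}n_\rho^+-\sum_{\rho\equiv\nu,\ \rho/\nu\ge1}n_\rho^- .
\end{equation}

{\bf Nonzero frequencies.} Let $\nu\ne0$ and $W^\nu:=V^\nu\cap\cP^\nu$. For $y\in\cK^\nu$, the $\cK$-component of $D_\nu y$ is $(i\nu+\ad A)y$. The space $\cK^\nu$ is spanned by root vectors and, possibly, by $\cT$. If $y\in\cK^\nu$ is a root vector for $\gamma$, then $\nu=\gamma(\xi)-2\pi j$ for some $j$, and
\[
\nu+\gamma(A)=\gamma(a)-2\pi j\ne0 .
\]
So $i\nu+\ad A$ is invertible on $\cK^\nu$. It follows that $V^\nu+\cP^\nu=\cL^\nu$ and $V^\nu=D_\nu\cK^\nu\oplus W^\nu$. By (\ref{Qnu}) the last sum is $Q$-orthogonal, so $Q$ is nondegenerate on $W^\nu$. On $D_\nu\cK^\nu$ the form is diagonal. Its value at $D_\nu y$ is $-\nu(\nu+\gamma(A))|y|^2$ for a root vector, and $-\nu^2|y|^2$ for $y\in\cT_{\mathbb C}$. Its negative index there is
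\begin{equation}\label{count2}
\dim\cK^\nu-\#\{\gamma:\ \gamma(\xi)\equiv\nu,\ \nu(\nu+\gamma(A))<0\}.
\end{equation}
The negative index on $W^\nu$ is (\ref{count1}) minus (\ref{count2}). For $\rho\ne0$ there are $\lceil|\rho|/2\pi\rceil$ frequencies $\nu\equiv\rho$ with $\rho/\nu\ge1$, and one less with $\rho/\nu>1$. Summing over $\nu\ne0$ we obtain (\ref{index}). For large $|\nu|$ we have $W^\nu=\cP^\nu$ and $Q(z)=(1+O(1/\nu))|z|^2$. Hence $Q$ is represented by an invertible operator on the closed sum $W$ of the $W^\nu$.

{\bf Frequency zero.} Here $V^0$ is the complexification of $[\Lambda,\cL^c]$, the tangent space of $\cO$. An element $\eta\in\cL^c$ which is $B$-orthogonal to $[\Lambda,\cL^c]$ and to $\cP\cap\cL^c$ lies in $\cK$ and commutes with $\Lambda$, hence with $A$ and $P$. It is then fixed by $e^a=e^Ac$, so $\eta\in\cT$. If $a$ is generic, $\eta=0$.

Thus $\cO$ is transversal in $\cL^c$ to $\cT+(\cP\cap\cL^c)$, and $C$ is a manifold. Together with the previous step, and since $V$ has finite codimension, this shows that $\widetilde\cM$ is transversal to $\cT+\cH$ at $\Lambda$. The complexified tangent space of $\cM$ is the sum of $W$ and that of $C$, which proves the first statement. For generic $a$ both transversality properties hold without the summand $\cT$, which proves the second.
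\end{proof}

\begin{lemma}\label{bound}
For every $R$ there is $R'$ with the following property. If $\ind F=0$, $P\in C_a$ and $|P|\le R$, then $|a-\xi|\le R'$.
\end{lemma}
\begin{proof}
No nonzero element of $\cT$ commutes with $\cP$. So there is a weight $\omega$ with $s:=-\omega(A)\ge c_1|A|$, where $c_1>0$ depends only on $\cL$. The operator $i\ad A$ has at most $\dim\cL$ eigenvalues, among them $0$ and $s$. If $s$ is large, some $\nu\equiv\omega(\xi)$ in $(0,s)$ is at distance at least $c_2s$ from all of them, with $c_2>0$ fixed. Then $D_\nu=i\nu+\ad A-\ad P$ is invertible, $W^\nu=\cP^\nu$, and $D_\nu^{-1}=(i\nu+\ad A)^{-1}+O(s^{-2})$. For a unit vector $z$ of weight $\omega$, (\ref{Qnu}) gives
\[
Q(z)=\frac\nu{\nu-s}+O(s^{-1})\le-c_2+O(s^{-1}).
\]
For large $s$ this contradicts $\ind F=0$.
\end{proof}

\section{Optimal synthesis for final conditions in $K$}\label{sec4}

\begin{theorem}\label{main}
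Let $G$ be simply connected and semisimple without compact factors, and let $\fA$ be an alcove of $K$.
\begin{enumerate}
\item[(i)] For every $a\in\overline\fA$,
\begin{equation}\label{maxformula}
d(e^a)^2=\max_{\ind F=0}\varphi_F(a),
\end{equation}
and finitely many families suffice on each bounded set. In particular $d(e^a)^2-|a|^2$ is convex and piecewise affine on $\overline\fA$.
\item[(ii)] For $a\in\fA$, a control in $\Omega_a$ minimizes $J$ if and only if it belongs to a family of index zero. Any family attaining the maximum in (\ref{maxformula}) contains all the minimizers.
\item[(iii)] For generic $a$, every local minimizer of $J$ on $\Omega_a$ is a global minimizer.
\end{enumerate}
\end{theorem}

The passage from local to global optimality is contained in the next two lemmas.

\begin{lemma}\label{sublevel}
If $a$ is generic, every nonempty set $\{v\in\Omega_a:J(v)<b\}$ is connected.
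\end{lemma}
\begin{proof}
We follow \cite{At}. By Lemma \ref{standard}(iv) and Proposition \ref{hessian}, the critical points below any level form finitely many compact nondegenerate critical manifolds, all of even index. By Morse--Bott theory on Hilbert manifolds \cite{Meyer}, crossing a critical level changes the sublevel set, up to homotopy, by attaching the negative disc bundles. Index zero adds a component, and index at least two neither adds nor joins components. So two components of a sublevel set are never joined at a higher level. Since $\Omega_a$ is path connected, there is only one.
\end{proof}

\begin{lemma}\label{local}
Let $\ind F=0$ and $a_0\in\Delta_F$. For all $a$ near $a_0$ we have $f\ge0$ on the whole of $\cM_a$, with equality exactly on $C_a$.
\end{lemma}
\begin{proof}
Since $C_{a_0}$ is compact, Proposition \ref{hessian} and the Morse--Bott lemma give $r,\kappa>0$ such that, on $\cM$,
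\begin{equation}\label{growth}
f(a,w)\ge\kappa\,\dist((a,w),C)^2\qquad\text{if }\ |a-a_0|\le r,\ \ \dist(w,C_{a_0})\le r .
\end{equation}
Let $\mathcal U:=\{w\in\cH:\dist(w,C_{a_0})<r\}$. By properness there is $0<\delta\le r/2$ such that $C_a$ is within distance $r/2$ of $C_{a_0}$ when $|a-a_0|\le2\delta$. So if $|a-a_0|\le\delta$ and $w\in\cM_a\cap\partial\mathcal U$, then $\dist((a,w),C)\ge\delta$ and $f\ge\varepsilon:=\kappa\delta^2$.

The set $S_a:=\{w\in\cM_a:f(a,w)<\varepsilon\}$ therefore misses $\partial\mathcal U$. By Lemma \ref{standard}(ii) it meets $\mathcal U$ for all $a$ in a smaller open neighborhood of $a_0$. If such an $a$ is generic, $S_a$ is connected, and so $S_a\subset\mathcal U$. If it is not, Lemmas \ref{standard}(ii) and \ref{generic} show that each point of $S_a$ is a limit of points of sets $S_{a_n}$ with $a_n$ generic. So $S_a\subset\overline{\mathcal U}$ in all cases, and (\ref{growth}) applies to every point of $S_a$.
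\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $a$ be generic. A minimizer in $\Omega_a$ is a critical point, so it belongs to a family, whose index is zero by Proposition \ref{hessian}. We claim that only finitely many families arise in this way as $a$ ranges in a bounded set. Indeed $|P|=d(e^a)$ is bounded, hence so are $\xi$ and $\Lambda$ by Lemma \ref{bound}. Since $\Ad(e^\xi)P=P$, we have $\omega(\xi)\in2\pi\mathbb Z$ for all the weights occurring in $P$. These weights span $\cT^*$ because $a$ is generic. So $\xi$ lies in a finite union of lattices and takes finitely many values. For each of them, by Lemma \ref{closed}, finitely many components $\cO$ meet a bounded set. This proves the claim. The sets $\Delta_F$ are closed in $\fA$ and generic points are dense, so these families cover $\fA$.

Put $E(a):=d(e^a)^2-|a|^2$ and $\ell_F(a):=\varphi_F(a)-|a|^2$. If $\ind F=0$ and $a_0\in\Delta_F$, Lemma \ref{local} gives $E(a_0)=\ell_F(a_0)$ and $E\ge\ell_F$ near $a_0$. Thus the continuous function $E$ has a local affine support at every point of $\fA$. Such a function is convex. Otherwise, on some segment, $E$ minus its chord would have a positive maximum. At the last maximum point the local support of this difference would be constant, and the difference would be constant nearby, which is impossible.

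A local support of a convex function is a global one. So $E\ge\ell_F$ on $\fA$ for every family of index zero, and (i) follows, on the boundary by continuity. The set $\{a\in\fA:E(a)=\ell_F(a)\}$ is convex. Its subset $\Delta_F$ is nonempty, closed, and open by Lemma \ref{local}, so the two sets coincide. Lemma \ref{local} now gives (ii). For (iii), a local minimizer is a critical point of Morse index zero.
\end{proof}

For $a$ on the boundary of $\fA$, one obtains an optimal control by taking a limit of points of $C$ in one family.

We now compare $d$ with the {\it nilpotent approximation} of (\ref{system}). For $a\in\cK$ let
\begin{equation}\label{nil}
N(a):=\inf\Big\{J(w):\ w\in\cH,\ \ \int_0^1w\,dt=0,\ \ \frac12\int_0^1\!\!\int_0^t[w(t),w(\tau)]\,d\tau\,dt=a\Big\}.
\end{equation}
This is the squared length of the shortest loop in the Euclidean space $\cP$ whose $\cK$-valued area is $a$.

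\begin{theorem}\label{iso}
Let $G$ be as in Theorem \ref{main} and assume $0\in\overline\fA$. Then
\begin{equation}\label{isoineq}
d(e^a)^2\ge|a|^2+N(a)\qquad\text{for all }a\in\overline\fA,
\end{equation}
and equality holds on a neighborhood of $0$ in $\overline\fA$.
\end{theorem}
\begin{proof}
We first check the standard fact that $d(e^{sa})^2/s\to N(a)$ as $s\to0^+$. For small $v\in\cH$,
\[
\log\End(v)=\int_0^1v\,dt+\frac12\int_0^1\!\!\int_0^t[v(t),v(\tau)]\,d\tau\,dt+O(\|v\|^3),
\]
with the first term in $\cP$ and the second in $\cK$. If $w$ is admissible in (\ref{nil}), then $\sqrt s\,w$ reaches $e^{sa}$ up to an error $O(s^{3/2})$. Hence $d(e^{sa})\le\sqrt{sJ(w)}+O(s^{3/4})$ by Lemma \ref{standard}(i). Conversely, if $v_s$ is optimal for $e^{sa}$, then $v_s/\sqrt s$ is bounded. Each of its weak limit points is admissible in (\ref{nil}), because the primitives converge uniformly. Weak lower semicontinuity of $J$ gives the other inequality.

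So $E(sa)/s\to N(a)$. As $E$ is convex and $E(0)=0$, we have $E(a)\ge E(sa)/s$ for $0<s\le1$, and (\ref{isoineq}) follows. Near $0$, $E$ is the maximum of finitely many affine functions vanishing at $0$, so $E(a)=E(sa)/s$ there.
\end{proof}

\section{Time optimal generation of gates by squeezing}\label{sec5}

We return to system (\ref{squeeze}). Let $\cL=\mathfrak{su}(p,q)$ and $B(Y,Y')=\frac12\Tr(YY')$. Then the control in (\ref{squeeze}) has norm $\|Z\|$, the Frobenius norm. For $X_f\in U(p)$, we denote by $t_{\min}(X_f)$ the minimum time needed to reach a block diagonal matrix in $SU(p,q)$ with upper block $X_f$. For $q=1$ the lower block is determined by $X_f$, and this is the noncompact counterpart of the problem of \cite{ADS}.

Let $\alpha\in[-1,1]^p$. Let $x_1\ge x_2\ge\cdots$ be its positive entries and $y_1\ge y_2\ge\cdots$ the absolute values of its negative entries, and continue both lists with zeros. Cut the lists into consecutive groups of $q$ numbers, $x^{(k)}:=(x_{(k-1)q+1},\dots,x_{kq})$ and likewise $y^{(k)}$. Define
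\begin{equation}\label{horn}
h(\alpha):=\min\Big\|\sum_kX_k-\sum_kY_k\Big\|,
\end{equation}
where $X_k$ and $Y_k$ range over the Hermitian $q\times q$ matrices with spectra $x^{(k)}$ and $y^{(k)}$. The decreasingly ordered spectra of the sums in (\ref{horn}) form a convex polytope, the {\it Horn polytope} \cite{Ful}, and $h(\alpha)$ is its distance from the origin. Finally let
\begin{equation}\label{Phi}
\Phi(\alpha):=\sum_{j\ge1}\Big\lceil\frac jq\Big\rceil(x_j+y_j)+\frac12|\alpha|^2+\frac12h(\alpha)^2 .
\end{equation}

\begin{theorem}\label{gate}
Let $p,q\ge1$ and let $X_f\in U(p)$ have eigenvalues $e^{2\pi i\theta_j}$, with $0\le\theta_1\le\dots\le\theta_p<1$. Then
\[
t_{\min}(X_f)^2=4\pi^2\min_{0\le r\le p}\Phi(\alpha^r),\qquad\alpha^r:=(\theta_1,\dots,\theta_r,\theta_{r+1}-1,\dots,\theta_p-1).
\]
\end{theorem}

In three cases $h$ is elementary.
\begin{enumerate}
\item If $q=1$, then $h(\alpha)=|\sum_j\alpha_j|$.
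\item If $q=2$, identify traceless Hermitian matrices with vectors in $\mathbb R^3$. Let $\delta_i$ run over the differences $x_{2k-1}-x_{2k}$ and $y_{2k-1}-y_{2k}$. The polygon inequality gives
\[
h(\alpha)^2=\tfrac12\Big(\sum_j\alpha_j\Big)^2+\tfrac12\max\Big\{0,\ 2\max_i\delta_i-\sum_i\delta_i\Big\}^2 .
\]
\item If $q\ge p$, only $X_1$ and $Y_1$ occur. The Hoffman--Wielandt inequality gives $h^2=\sum_j(x_j-y_j)^2$, so that
\begin{equation}\label{large}
\Phi(\alpha)=\sum_j\big(x_j+x_j^2+y_j+y_j^2-x_jy_j\big).
\end{equation}
One independent circle for each eigenvalue would give (\ref{large}) without the terms $-x_jy_j$.
\end{enumerate}

\subsection{The lower bound}

We write $\mu_j(M)$ for the eigenvalues of a Hermitian matrix in decreasing order, continued with zeros when $M\ge0$. We use Weyl's inequalities, and the inequality $\sum_j|\mu_j(M)-\mu_j(M')|\le\|M-M'\|_1$ for the trace norm \cite{Bha}.

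Let $a=2\pi i\diag(\alpha,\beta)$, so that $|a|^2=2\pi^2(|\alpha|^2+|\beta|^2)$. As in \cite{Bro}, we expand a control with zero mean in a Fourier series, $Z(t)=2\pi\sum_{k\ne0}\sqrt{|k|}\,R_ke^{2\pi ikt}$. The constraint and the energy in (\ref{nil}) become
\begin{equation}\label{fourier}
\diag\alpha=\sum_k\operatorname{sgn}(k)R_kR_k^\dagger,\qquad-\diag\beta=\sum_k\operatorname{sgn}(k)R_k^\dagger R_k,\qquad\frac J{4\pi^2}=\sum_k|k|\,\|R_k\|^2 .
\end{equation}
The next lemma bounds the deviation of the spectra of the $R_k^\dagger R_k$ from the groups $x^{(k)}$ by the excess of energy.

\begin{lemma}\label{stability}
Let $R_k$, $k\ge1$, be $p\times q$ matrices with $\sum k\|R_k\|^2<\infty$, and let $S:=\sum_{k\ge1}R_kR_k^\dagger$. If $0\le x_j\le\mu_j(S)$ for all $j$, then
\[
\frac12\sum_{k\ge1}\sum_{j=1}^q\big|x_{(k-1)q+j}-\mu_j(R_k^\dagger R_k)\big|\le\sum_{k\ge1}k\|R_k\|^2-\sum_j\Big\lceil\frac jq\Big\rceil x_j .
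\]
\end{lemma}
\begin{proof}
Decreasing an $x_j$ raises the right hand side at least as much as the left, so we may assume $x_j=\mu_j(S)$. The partial sum $S_k:=\sum_{l\le k}R_lR_l^\dagger\le S$ has rank at most $kq$. So
\[
\epsilon_k:=\sum_{j\le kq}x_j-\Tr S_k=\sum_{j\le kq}\big(x_j-\mu_j(S_k)\big)
\]
is a sum of nonnegative terms. From $\sum_kk\|R_k\|^2=\sum_{k\ge0}(\Tr S-\Tr S_k)$ we see that the right hand side of the lemma is $\sum_k\epsilon_k$.

As $S_{k-1}$ has rank at most $(k-1)q$, Weyl's inequality gives $\mu_{(k-1)q+j}(S_k)\le\mu_j(R_k^\dagger R_k)$. Hence, for each $k$, the positive parts of the differences $x_{(k-1)q+j}-\mu_j(R_k^\dagger R_k)$ add up to at most $\epsilon_k$. The sum of all the differences, over $k$ and $j$, is zero. So the sum of their absolute values is at most $2\sum_k\epsilon_k$.
\end{proof}

\begin{lemma}\label{spread}
Let $\alpha\in[-1,1]^p$ and let $M_*=\sum X_k-\sum Y_k$ attain the minimum in (\ref{horn}). Then $\mu_1(M_*)-\mu_q(M_*)\le1$.
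\end{lemma}
\begin{proof}
Each summand $W$, equal to some $X_k$ or $-Y_k$, has its spectrum in an interval of length $1$. It minimizes $\Tr(W'(M_*-W))$ among its unitary conjugates $W'$. So it commutes with $M_*-W$, and the eigenvalues of the two matrices on common eigenvectors are oppositely ordered.

Suppose that $M_*$ is not scalar, and take unit vectors $e$ and $e'$ in its top and bottom eigenspaces. For some summand, $e^\dagger We>e'^\dagger We'$. Since $W$ preserves both eigenspaces, we may take $e$ and $e'$ to be eigenvectors of $W$. Then $e^\dagger(M_*-W)e\le e'^\dagger(M_*-W)e'$, and so $\mu_1(M_*)-\mu_q(M_*)\le e^\dagger We-e'^\dagger We'\le1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{gate}]
Take a trajectory which produces $X_f$ in time $t$ and lift it to the universal cover $G$. Its endpoint is conjugate in $K$ to $e^a$, with $a=2\pi i\diag(\alpha,\beta)$ in a closed alcove containing $0$. Thus $\max\alpha_j-\min\alpha_j\le1$ and, after a permutation, $\alpha_j=\theta_j+n_j$ with $n_j\in\mathbb Z$. The $n_j$ take at most two consecutive values, and $n_i>n_j$ implies $\theta_i\le\theta_j$. So one of the following holds, and we define $\bar\alpha$ accordingly:
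\begin{enumerate}
\item[(a)] $\alpha$ is a permutation of some $\alpha^r$, and $\bar\alpha:=\alpha$;
\item[(b)] all $n_j\ge0$, and $\bar\alpha:=\alpha^p$, so that $\alpha_j\ge\bar\alpha_j\ge0$;
\item[(c)] all $n_j\le-1$, and $\bar\alpha:=\alpha^0$, so that $\alpha_j\le\bar\alpha_j\le0$.
\end{enumerate}
We shall prove that
\begin{equation}\label{lower}
t^2\ge4\pi^2\Phi(\bar\alpha).
\end{equation}
Let $x$ and $y$ be the lists associated with $\bar\alpha$. Let the $R_k$ satisfy (\ref{fourier}), and put
\[
\epsilon:=\sum_k|k|\,\|R_k\|^2-\sum_j\lceil j/q\rceil(x_j+y_j),\qquad M_0:=-\diag\beta .
\]
By Theorem \ref{iso} and $|\alpha|\ge|\bar\alpha|$, it is enough to show that $\epsilon+\frac12\|M_0\|^2\ge\frac12h(\bar\alpha)^2$.

The matrix $\sum_{k>0}R_kR_k^\dagger$ is nonnegative and at least $\diag\alpha$, so its $j$-th eigenvalue is at least $x_j$. The same holds for the sum over $k<0$ and $y_j$. Define $X_k$ by replacing the ordered eigenvalues of $R_k^\dagger R_k$ with $x^{(k)}$, keeping the eigenvectors. Define $Y_k$ in the same way from $R_{-k}^\dagger R_{-k}$ and $y^{(k)}$. For $M:=\sum X_k-\sum Y_k$, two applications of Lemma \ref{stability} give
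\[
\|M-M_0\|_1\le2\epsilon .
\]
Let $m\in\mathbb R^q$ be the point of the Horn polytope of $\bar\alpha$ nearest to the origin. By convexity of the polytope, $\sum_jm_j\mu_j(M)\ge|m|^2$. Hence
\[
\tfrac12\|M_0\|^2\ge\sum_jm_j\mu_j(M_0)-\tfrac12|m|^2\ge\tfrac12|m|^2+\sum_jm_j\big(\mu_j(M_0)-\mu_j(M)\big).
\]
By Lemma \ref{spread}, each $m_j$ is within $\frac12$ of $\bar m:=(m_1+m_q)/2$. So the last sum is at least
\[
\bar m\Tr(M_0-M)-\tfrac12\|M-M_0\|_1\ge\bar m\sum_j(\alpha_j-\bar\alpha_j)-\epsilon .
\]
The product on the right vanishes in case (a). Its two factors are nonnegative in case (b) and nonpositive in case (c). Since $|m|=h(\bar\alpha)$, this proves (\ref{lower}).
\end{proof}

\subsection{Construction of the optimal control}

We need the following result on compact connected groups $G_1\subset G_2$ (see \cite{BS} and the references there). Let $\chi_1$ and $\chi_2$ be rational dominant weights of $G_1$ and $G_2$. The coadjoint orbit of $\chi_1$ lies in the projection of the orbit of $\chi_2$ if and only if, for some $n\ge1$, the irreducible $G_1$-module of highest weight $n\chi_1$ occurs in the irreducible $G_2$-module of highest weight $n\chi_2$.

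\begin{lemma}\label{blocks}
Let $k_1>\dots>k_{l+1}$ be integers and $W_1,\dots,W_{l+1}$ Hermitian $q\times q$ matrices with spectra in $[0,1]$. There is a Hermitian matrix whose spectrum is the union of those of the $k_i\one_q+W_i$, and whose two diagonal blocks, of sizes $lq$ and $q$, are
\[
\diag(k_1\one_q,\dots,k_l\one_q)\qquad\text{and}\qquad k_{l+1}\one_q+\textstyle\sum_iW_i .
\]
\end{lemma}
\begin{proof}
By a shift, assume $k_{l+1}=0$. Let $w_i$ and $w$ be the ordered spectra of $W_i$ and $\sum W_i$. The statement depends only on these, and their possible values form a rational polytope \cite{Ful}. By compactness we may assume that they are rational. By the result above for the diagonal subgroup of $U(q)^{l+1}$, the Schur function $s_{nw}$ occurs in $\prod_is_{nw_i}$ for some $n$.

Consider the partitions $\chi:=n(k_1+w_1,\dots,k_{l+1}+w_{l+1})$ and $\psi:=n(k_1,\dots,k_l)$, where each $k_i$ is repeated $q$ times. The skew diagram $\chi/\psi$ consists of translates of the diagrams $nw_i$, no two of which share a row or a column. Therefore $s_{\chi/\psi}=\prod_is_{nw_i}$ \cite[I.5]{Mac}. So the module of highest weight $(\psi,nw)$ of $U(lq)\times U(q)$ occurs in the module of highest weight $\chi$ of $U(lq+q)$. A second application of the result above gives the matrix.
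\end{proof}

The passage from Hermitian block matrices to orbits of $U(p,q)$ in the following proof is related to the one in \cite{Par}.

\begin{proof}[Proof of the upper bound in Theorem \ref{gate}]
Given $\alpha\in[-1,1]^p$, we produce a gate with eigenvalues $e^{2\pi i\alpha_j}$ with energy $4\pi^2\Phi(\alpha)$. A conjugation then gives any gate with these eigenvalues. Signal modes with $\alpha_j=0$ are left uncoupled, so we assume that all $\alpha_j\ne0$. Let $X_1,\dots,X_{r_+}$ and $Y_1,\dots,Y_{r_-}$ be the nonzero matrices in a minimizer $M_*$ of (\ref{horn}). Apply Lemma \ref{blocks} with the matrix $X_k$ at the integer $k$, the matrix $\one_q$ at $-1$, and the matrix $\one_q-Y_k$ at $-k-1$. We obtain
\[
H=\begin{pmatrix}\Sigma&R\\R^\dagger&M_*\end{pmatrix},
\]
where $\Sigma$ has the eigenvalues $1,\dots,r_+,-1,\dots,-r_-$, each $q$ times. The spectrum of $H$ consists of the groups $k+x^{(k)}$ and $-k-y^{(k)}$, and of $q$ zeros.

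If $r_+\geq 1$, suppose that the last group $x^{(r_+)}$ has $q'$ nonzero entries. The Hermitian form $r_+\one-H$ has $q'$ negative eigenvalues, and it vanishes on the $q$-dimensional space $\ker(r_+\one-\Sigma)\oplus0$. That space therefore contains a subspace of dimension $q-q'$ of the kernel of the form. We split this subspace off, and do the same at $-r_-$. Now $\Sigma$ has size $p$, and the nonzero eigenvalues of $H$ are obtained by adding the $\alpha_j$ to the corresponding eigenvalues of $\Sigma$.

Since $H$ has rank $p$ and $\Sigma$ is invertible, $H=(\one,S)^\dagger\,\Sigma\,(\one,S)$ with $S:=\Sigma^{-1}R$. Thus $M_*=S^\dagger\Sigma S$, and the nonzero eigenvalues of $H$ are those of $\Gamma\Sigma\Gamma$, where $\Gamma:=(\one+SS^\dagger)^{1/2}$. Set
\begin{equation}\label{L}
g:=\begin{pmatrix}\Gamma&S\\S^\dagger&(\one+S^\dagger S)^{1/2}\end{pmatrix},\qquad
L:=g\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}g^{-1}=\begin{pmatrix}\Gamma\Sigma\Gamma&-\Gamma\Sigma S\\S^\dagger\Sigma\Gamma&-S^\dagger\Sigma S\end{pmatrix}.
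\end{equation}
Take $\Lambda=-2\pi iL$ and $A=2\pi i\diag(\Gamma\Sigma\Gamma,-M_*)$ in (\ref{extremal}). Their scalar parts cancel, and $P=\Lambda+A\in\cP$. As $e^\Lambda=\one$, the final condition is $e^A$, whose upper block has the eigenvalues $e^{2\pi i\alpha_j}$. Finally, $\Tr L^2=\Tr\Sigma^2$ gives
\[
\frac{|P|^2}{4\pi^2}=\|\Gamma\Sigma S\|^2=\frac12\Big(\Tr(\Gamma\Sigma\Gamma)^2-\Tr\Sigma^2+\Tr M_*^2\Big)=\Phi(\alpha).\qedhere
\]
\end{proof}

\subsection{Real and symmetric controls}

\begin{corollary}\label{real}
Restrict (\ref{squeeze}) to real $Z$, so that $U\in SO_0(p,q)$. Let $X_f\in SO(p)$ have rotation angles $\pi\ge\vartheta_1\ge\dots\ge\vartheta_{\lfloor p/2\rfloor}\ge0$. With the lower block free, the minimum time satisfies
\[
t^2=\sum_j\Big(\vartheta_j^2+4\pi\Big\lceil\frac jq\Big\rceil\vartheta_j\Big).
\]
\end{corollary}
\begin{proof}
The upper left block of a matrix in $SU(p,q)$ is invertible. So the argument of its determinant is a continuous real function on the universal cover, invariant under conjugation by $K$, with value $2\pi\sum\alpha_j$ at $e^a$. It vanishes along a real trajectory. Hence, in the proof of the lower bound, $\sum\alpha_j=0$. The sum determines $\alpha$ up to order, so the nonzero entries of $\alpha$ are the nonzero numbers $\pm\vartheta_j/2\pi$. We are in case (a) with $x=y$ and $h=0$, and (\ref{lower}) is the required lower bound.

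To attain it, assign the angles $\vartheta_l,\vartheta_{l+q},\dots$ to the $l$-th idler. This reduces the construction to $q=1$ and nonzero angles. Let $\kappa_j:=j+\vartheta_j/2\pi$ and define $b_j$ by
\[
\prod_j\frac{s-j^2}{s-\kappa_j^2}=1+\sum_j\frac{b_j^2}{s-\kappa_j^2}.
\]
The residues are positive because $j<\kappa_j<j+1$. Let $A$ rotate the $j$-th plane with angular velocity $2\pi\kappa_j$, and let $Z(0)$ have a component of length $2\pi b_j$ in that plane. The characteristic polynomial of $\Lambda/2\pi$ is $z\prod_j(z^2+j^2)$, so $e^\Lambda=\one$. The energy is $4\pi^2\sum b_j^2=4\pi^2\sum(\kappa_j^2-j^2)$, as required.
\end{proof}

For $q=1$, Corollary \ref{real} gives the shortest closed path of velocities producing a given Thomas--Wigner rotation, in any dimension.

\begin{corollary}
Let $p=q=n$ and restrict (\ref{squeeze}) to symmetric $Z$, which gives the $K$-$P$ problem on $Sp(2n,\mathbb R)$. If $X_f\in U(n)$ has eigenvalues $e^{i\vartheta_j}$ with $|\vartheta_j|\le\pi$, the minimum time to $\diag(X_f,\overline{X_f})$ satisfies $t^2=\sum_j(\vartheta_j^2+2\pi|\vartheta_j|)$.
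\end{corollary}
\begin{proof}
Apply Theorem \ref{iso} to $\mathfrak{sp}(2n,\mathbb R)$. Here $\beta=-\alpha$, and (\ref{fourier}) gives $N(a)\ge4\pi^2\sum|\alpha_j|$ by the triangle inequality for the trace norm. So $t^2\ge4\pi^2\sum(\alpha_j^2+|\alpha_j|)$, and $2\pi|\alpha_j|\ge|\vartheta_j|$ after reordering. For diagonal $X_f$ the bound is attained by a diagonal $Z$, using the construction for $p=q=1$ in each entry. The general case follows by conjugation.
\end{proof}

\section{Conclusions}\label{sec6}

The procedure for system (\ref{squeeze}) is as follows. From the eigenvalues of $X_f$ one computes the $p+1$ numbers $\Phi(\alpha^r)$ and selects the least. One then finds a matrix $S$ such that $\Gamma\Sigma\Gamma$ and $S^\dagger\Sigma S$ have the spectra prescribed in section \ref{sec5}, and reads the control from (\ref{L}) and (\ref{extremal}). For a general group, Theorem \ref{main} certifies an extremal with regular endpoint in the universal cover without reference to any other extremal.

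\begin{example}
Take the Hadamard-like gate $X_f=\frac1{\sqrt2}\left(\begin{smallmatrix}1&i\\i&1\end{smallmatrix}\right)$ considered in \cite{ADS}, for which $\theta=(\frac18,\frac78)$. For every $q\ge1$ the minimum is at $\alpha^1=(\frac18,-\frac18)$, with $\Phi=\frac{17}{64}$. So $t_{\min}=\frac{\sqrt{17}\,\pi}4$, compared with $\frac{\sqrt{15}\,\pi}4$ for the $\Lambda$-system in \cite{ADS}. An optimal control uses one idler:
\[
Z(t)=\big(\cos(9t/\sqrt{17}),\ i\sin(9t/\sqrt{17})\big)^T .
\]
With an independent idler for each eigenvalue the time would be $\frac{\sqrt{18}\,\pi}4$.
\end{example}

\begin{example}
In the universal cover of $SU(2,1)$ take $a=2\pi i\diag(z_1,z_2,-z_1-z_2)$, where $z_2>0$ and $n-2+z_2<z_1<n-1$ for an integer $n\ge2$. By interlacing, (\ref{L}) with $\Sigma=\diag(1,n)$ and a suitable $S$ gives an upper block with eigenvalues $1+z_1$ and $n+z_2$. After a conjugation this extremal reaches $e^a$, and $\xi=\lambda$ is the traceless part of $-2\pi i\diag(1,n,0)$. For the alcove containing $a$, (\ref{index}) reads $2(n-1)-2(n-1)+0=0$. Therefore
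\[
d(e^a)^2=4\pi^2\big(z_1+nz_2+z_1^2+z_1z_2+z_2^2\big).
\]
For $n=3$ the same conjugacy class is represented in an alcove adjacent to $0$ by $\alpha=(1+z_2,z_1-1)$. There $E=4\pi^2(2\alpha_1+2\alpha_2-1)$, while $N\le4\pi^2(\alpha_1+2\alpha_2)$ by (\ref{fourier}). So (\ref{isoineq}) can be strict far from the origin.
\end{example}

All the results concern final conditions in $K$. The hypothesis enters through Lemma \ref{closed}: the boundary condition $e^\Lambda$ preserves $\cK$ and $\cP$, so the second variation splits into pairs of opposite frequencies and has even index. We make no claim about other final conditions. For a general group, evaluating (\ref{maxformula}) still requires deciding which of the sets $\Delta_F$ are nonempty, a finite dimensional question on projections of elliptic orbits. In the matrix groups of section \ref{sec5} this was avoided, because (\ref{isoineq}) is an equality at the optimal lift of the final condition. We do not know whether this happens for every final condition in $K$ in every linear group.

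\appendix
\section{Proof of Lemma \ref{standard}}

These facts are standard (cf.\ \cite{ABB}, \cite{BL}); we include the short proofs available here.

Choose a basis $P_i$ of $\cP$ and a basis $[P_j',P_j'']$ of $\cK$, with $P'_j,P''_j\in\cP$. For $s\ge0$ let $c_j(s)$ be the group commutator of $e^{\sqrt sP_j'}$ and $e^{\sqrt sP_j''}$, and let $c_j(-s):=c_j(s)^{-1}$. The curve $c_j$ is $C^1$ with derivative $[P_j',P_j'']$ at $0$. So $\prod_ie^{t_iP_i}\prod_jc_j(s_j)$ is a $C^1$ chart at the identity. Running through the factors with piecewise constant controls, we get a continuous map $\sigma$ from a neighborhood of $\one$ to $\cH$ such that
\[
\End(\sigma(g))=g,\qquad\|\sigma(e^Y)\|=O(|Y|^{1/2}).
\]

{\bf (i)} The map $\sigma$ gives controllability and the estimate on $d$, and continuity follows from the triangle inequality. If $v_n\to v$ weakly, the trajectories converge uniformly. This gives the existence of minimizers.

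{\bf (ii)} Let $\sigma_n:=\sigma(e^{a_n}e^{-a})$ and $\delta_n:=\|\sigma_n\|$. Run $v$ in time $1-\delta_n$ and then $\sigma_n$ in time $\delta_n$, rescaling the amplitudes. The second piece has energy $\delta_n\to0$, and the first converges to $v$.

{\bf (iii)} Let $v_s$, $s\in[0,1]$, be the segment in $\cH$ between two points of $\Omega_a$. Since $G$ is simply connected, there is a homotopy $g(s,r)$, with fixed endpoints, from the loop $\End(v_s)$ to the constant loop. Take a fine subdivision $(r_i)$ of $[0,1]$. Follow $v_s$ by the controls $\sigma(g(s,r_{i+1})g(s,r_i)^{-1})$, and rescale to total time $1$. This is a path in $\Omega_a$. Its ends are $v_0$ and $v_1$, run in a shorter time and followed by the zero control. They are joined to $v_0$ and $v_1$ in $\Omega_a$ by varying that time.

{\bf (iv)} $\Omega_a$ is a closed submanifold of $\cH$, hence complete. For a Palais--Smale sequence, $v_n$ is bounded and $v_n-(D_{v_n}\End)^*\zeta_n\to0$ for some covectors $\zeta_n$, the differentials being restricted to $\cH$. Along a subsequence, $v_n\to v\in\Omega_a$ weakly. By (\ref{dEnd}), $D_{v_n}\End\to D_v\End$ in norm. As $(D_v\End)^*$ is injective, the $\zeta_n$ are bounded. A further subsequence of the $\zeta_n$ converges, and then $v_n$ converges in norm. \qed

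\end{document}
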